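\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lloc}{L^2_{\mathrm{loc}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{The best stabilization rates of a one-dimensional bilinear Fokker-Planck equation with constant source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast an open-loop control can stabilize the equation $y_t=y_{xx}+u(t)(y_x+b)$ on $(0,1)$, with Dirichlet conditions and a constant $b\neq0$. The exponential rate $4\pi^2$ can be reached from every initial state. For an explicit class of states, which contains the test case of Ammari, Ouzahra and Yahyaoui, we prove a matching lower bound that holds at all times and for controls of any size. More generally, a finite number is the best achievable rate on a nonempty open subset of $L^2(0,1)$ if and only if it equals $4\pi^2k^2$, where $k$ is a positive integer and $\lfloor k\sqrt2\rfloor$ is odd. We also give states for which the zero control minimizes the quadratic cost for every weight and every horizon.
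\end{abstract}

\section{Introduction}
This paper is concerned with the bilinear system
\begin{equation}\label{sys}
\begin{cases}
y_t(t,x)=y_{xx}(t,x)+u(t)\big(y_x(t,x)+b\big), & t>0,\ x\in(0,1),\\
y(t,0)=y(t,1)=0, & t>0,\\
y(0,\cdot)=y_0\in L^2(0,1),
\end{cases}
\end{equation}
where $b\neq0$ is a constant and $u$ is a real control.

\medskip

The function $p=1+y_x/b$ solves $p_t=(p_x+up)_x$ with zero flux at both ends. When it is nonnegative, it is the density of a Brownian particle reflected in $[0,1]$ and pushed by the uniform force $-u(t)$. Stabilizing \eqref{sys} then means speeding up the relaxation of this particle to the uniform law.

\medskip

Ammari, Ouzahra and Yahyaoui \cite{AOY} consider equations of this form in dimension at most three, and show that a minimizer of a quadratic cost makes the state tend to zero. Their general statements take the source in $H^2\cap H^1_0$, while their simulation is \eqref{sys} with $b=5$. They give no rate, and the computed optimal control gains little over $u=0$. Our aim is to find how much any control can gain for \eqref{sys}. Let $\omega(y_0)$ be the supremum of the exponential decay rates that square-integrable controls can produce from $y_0$, and put
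\[
\cK=\{k\ge1:\lfloor k\sqrt2\rfloor\text{ is odd}\}=\{1,4,5,7,8,11,14,\dots\},\qquad
\Lambda=\{4\pi^2k^2:k\in\cK\}.
\]
We prove the following.
\begin{itemize}
\item For $y_0\in H_0^1(0,1)$, every control gives $\|y(t)\|_{L^2}\ge 2|b|\,m(y_0/b)\,e^{-4\pi^2t}$ for all $t\geq0$, with an explicit functional $m$ (Theorem \ref{thm:global}). The constant is positive for the data of \cite{AOY}.
\item One has $\omega\ge4\pi^2$ everywhere. Each element of $\Lambda$ is the value of $\omega$ on a nonempty open set, and the states where $\omega$ takes another finite value form a meagre set (Theorem \ref{thm:main}).
\item For $b=1$ and small $\eps>0$, the best rate is $4\pi^2$ from $-\eps\sin2\pi x$ and $64\pi^2$ from $\eps\sin 2\pi x$. In the first case no control does better than $u=0$ at any time (Section \ref{sec:ex}).
\end{itemize}
We do not decide whether $\omega(y_0)=+\infty$ can occur for $y_0\neq0$.

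\medskip

Faster convergence and exact steering for bilinear Fokker-Planck equations are obtained in \cite{BKP,ACU} when the linearized system controls the relevant modes. The linearization of \eqref{sys} controls none of the modes $\sin2k\pi x$, so the nonlinear terms decide. Quadratic obstructions to the null controllability of parabolic equations were found by Marbach \cite{Mar} and by Beauchard and Marbach \cite{BM20}, for small times and small controls. The closest work is that of Nguyen and Tran \cite{NT} on the Burgers system $y_t-y_{xx}+yy_x=u(t)$, which has the same linearization as \eqref{sys}. They obtain an obstruction in any fixed time, for small controls, by proving that a Fourier multiplier has a sign for the modes $\sin2\pi x$ and $\sin10\pi x$. For the Korteweg-de Vries equation, Zhuo and Liu \cite{ZL} obtain an obstruction for controls of any size from the Lax operator. The results below restrict neither the time nor the size of the control. They also identify all the obstructed modes and give exact rates.

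\medskip

Section \ref{sec:set} fixes the notation. Section \ref{sec:main} proves the lower bounds, constructs controls that match them, and deduces the main theorem. Section \ref{sec:ex} treats examples.

\section{Setting of the problem and preliminary estimates}\label{sec:set}
Replacing $y$ by $y/b$, we assume that $b=1$ unless otherwise stated. Let $H=L^2(0,1)$, with norm $\|\cdot\|$, let $V=H^1_0(0,1)$ and $U=L^2(0,+\infty)$, and write $\Lloc$ for $\Lloc([0,+\infty))$. We denote by $A$ the Dirichlet Laplacian and set
\[
e_j=\sqrt2\sin j\pi x,\qquad \mu_j=j^2\pi^2,\qquad b_j=\langle1,e_j\rangle .
\]
Thus $b_j\neq0$ exactly when $j$ is odd. Let $\Pi_j$ be the orthogonal projection onto $E_j=\mathrm{span}(e_1,\dots,e_j)$, with $E_0=\{0\}$. The best rate and the cost of \cite{AOY} are
\[
\omega(y_0)=\sup_{u\in U}\ \liminf_{t\to+\infty}\frac{-\log\|y(t)\|}{t},\qquad
J(u)=\int_0^T\|y(t)\|^2dt+\frac r2\int_0^Tu(t)^2dt ,
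\]
where $r>0$ and $0<T\le+\infty$.

For $u\in\Lloc$ and $y_0\in H$, system \eqref{sys} has a unique solution, which belongs to $L^2(0,T;V)\cap H^1(0,T;V^*)$ for every finite $T$ (see \cite[Lemma 1]{AOY}, which allows any source in $L^2(0,T;V^*)$). We write it as
\[
y(t)=S_u(t,0)y_0+y^u(t),
\]
where $S_u(t,s)$ is the evolution operator of $f_t=Af+uf_x$ and $y^u$ is the solution of \eqref{sys} starting from $0$. To a state $y$ we associate
\[
z(x)=x+y(x),\qquad \tilde z(x)=1-z(1-x)=x-y(1-x).
\]
Along a solution these functions equal $0$ at $x=0$ and $1$ at $x=1$, and they satisfy
\begin{equation}\label{eq:z}
z_t=z_{xx}+uz_x,\qquad \tilde z_t=\tilde z_{xx}-u\tilde z_x .
\end{equation}
We shall use the following standard facts.

\begin{lem}\label{lem:basic}
Let $0<T<+\infty$ and $u\in\Lloc$.
\begin{itemize}
\item[(a)] The map $(y_0,u)\mapsto y$ is smooth from $H\times L^2(0,T)$ to $C([0,T];H)$. If $y_0\in V$, then $y$ belongs to $H^1(0,T;H)\cap L^2(0,T;H^2\cap V)\subset C([0,T];V)$ and depends continuously on $u$ in this space. If $y_0\in H$, this regularity holds away from $t=0$.
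\item[(b)] One has $\|S_u(t,s)\|\le1$ and $\|S_u(t,s)-e^{(t-s)A}\|\le\|u\|_{L^2(s,t)}$. Moreover $\|S_u(t,0)f\|_{L^\infty}\le\|f\|$ for $t\ge1$.
\item[(c)] The range of $S_u(T,0)$ is dense in $H$.
\item[(d)] If $y_0\in V$ and $z(0,\cdot)$ is nondecreasing, then $z(t,\cdot)$ is nondecreasing for every $t$.
\end{itemize}
\end{lem}

\begin{pf}
Multiplying the equation by $y$ or by $-y_{xx}$ gives the a priori estimates at the two levels of regularity. At each level $(u,y)\mapsto uy_x$ is a bounded bilinear map, so (a) follows from the implicit function theorem. In particular, maximum principles may be proved for smooth $u$ and then extended by approximation.

The first two bounds in (b) are energy estimates. For the third, $|S_u(t,0)f|$ is dominated by the solution on the whole line with datum $|f|1_{(0,1)}$. That solution is a translate of the free heat flow, so it is at most $(8\pi t)^{-1/4}\|f\|$.

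The adjoint of $S_u(T,0)$ is $S_{\check u}(T,0)$, where $\check u(t)=-u(T-t)$. Hence (c) reduces to backward uniqueness, for which we use the Dirichlet quotient \cite{BT}. As long as a solution of $f_t=Af+uf_x$ is nonzero, $N=\|f_x\|^2/\|f\|^2$ satisfies $\dot N\le u^2N/2$ and $\frac{d}{dt}\log\|f\|=-N$ for $t>0$. So $f$ never vanishes.

In (d), the maximum principle gives $0\le z\le1$. It then applies to $z(t,x+h)-z(t,x)$ on $(0,1-h)$.
\end{pf}

\section{Characterization of the best decay rates}\label{sec:main}

\subsection{A lower bound valid for all controls}
The control has opposite signs in the two equations \eqref{eq:z}. We eliminate it by taking a mean of $z$ and $\tilde z$ at two different points. For $\theta\in\{0,1\}$ and $p,p'>0$, with $p,p'\leq1$ if $\theta=1$, let
\[
g_\theta(p)=\log\frac{p}{2-\theta p},\qquad M_\theta(p,p')=g_\theta^{-1}\Big(\frac{g_\theta(p)+g_\theta(p')}2\Big).
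\]
We extend $M_\theta$ continuously by $0$ when $\min(p,p')\le0$. Thus $M_0(p,p')=\sqrt{p_+p'_+}$. For $p,p'\in(0,1]$ we have
\begin{equation}\label{eq:means}
M_0(p,p')\le M_1(p,p')\le\frac{p+p'}2,\qquad\text{and } M_0(p,p')=M_1(p,p')\text{ only if }p=p'.
\end{equation}
Indeed, $(2-p)(2-p')\le(2-\sqrt{pp'})^2$ with equality only if $p=p'$, and $g_1$ is concave on $(0,1]$. For $y\in V$ (with $0\le z\le1$ if $\theta=1$) and $0\le s\le\frac12$, define
\[
Z_\theta[y](s)=\max\big\{M_\theta(z(x),\tilde z(x')):\ x,x'\ge0,\ x+x'=2s\big\}.
\]
This is a continuous nonnegative function of $s$. It equals $0$ at $s=0$, and it equals $\frac12$ at $s=\frac12$ because $\tilde z(1-x)=1-z(x)$ and $z$ takes the value $\frac12$. Note that $Z_\theta[0](s)=s$.

The next lemma follows the pattern of the concavity maximum principle of Korevaar \cite{Kor}, of Borell's proof of the Ehrhard inequality \cite{Bor}, and of the two-point comparisons of Andrews and Clutterbuck \cite{AC}.

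\begin{lem}\label{lem:two}
Assume that $\theta=0$ and $y_0\in V$, or that $\theta=1$ and $y_0=0$. Let $\zeta$ solve $\zeta_t=\zeta_{ss}$ on $(0,\frac12)$, with $\zeta(t,0)=0$, $\zeta(t,\frac12)=\frac12$ and $\zeta(0,\cdot)=Z_\theta[y_0]$. Then $Z_\theta[y(t)]\le\zeta(t,\cdot)$ for all $u\in\Lloc$ and $t\ge0$.
\end{lem}

\begin{pf}
By Lemma \ref{lem:basic} we may take $u$ smooth, and $0\le z\le1$ when $y_0=0$. On the triangle $\mathcal T=\{x,x'\ge0,\ x+x'\le1\}$ consider, for $\eta>0$,
\[
N(t,x,x')=M_\theta\big(z(t,x),\tilde z(t,x')\big),\qquad F=N-\zeta\Big(t,\frac{x+x'}2\Big)-\eta t .
\]
We have $F\le0$ at $t=0$. We also have $F\le0$ on $\partial\mathcal T$, since $N=0\le\zeta$ if $xx'=0$, and $N\le\frac12=\zeta$ if $x+x'=1$. Suppose that $F$ has a positive maximum on $[0,T]\times\mathcal T$. It is attained with $t>0$, at an interior point of $\mathcal T$ where $N>0$.

Near that point put $w=g_\theta(z)$, $\tilde w=g_\theta(\tilde z)$ and $\psi=g_\theta^{-1}$, so that $N=\psi(\frac{w+\tilde w}2)$. Since $\psi''=(1-\theta\psi)\psi'$, equations \eqref{eq:z} become
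\[
w_t=w_{xx}+(1-\theta z)w_x^2+uw_x,\qquad
\tilde w_t=\tilde w_{x'x'}+(1-\theta\tilde z)\tilde w_{x'}^2-u\tilde w_{x'} .
\]
At the maximum $F_x=F_{x'}$, so $w_x$ and $\tilde w_{x'}$ have a common value $\gamma$, and the terms containing $u$ cancel in $N_t$. With $D=\partial_x+\partial_{x'}$ we get, by \eqref{eq:means},
\[
F_t-D^2F=\theta\gamma^2\,\psi'\Big(\frac{w+\tilde w}2\Big)\Big(N-\frac{z+\tilde z}2\Big)-\eta<0 .
\]
This is impossible at a maximum. Hence $F\le0$, and we let $\eta\to0$.
\end{pf}

For $y\in V$ we now set
\[
m(y)=\int_0^{1/2}\big(s-Z_0[y](s)\big)\sin(2\pi s)\,ds .
\]

\begin{thm}\label{thm:global}
For all $y_0\in V$ and $u\in\Lloc$, the function $t\mapsto e^{4\pi^2t}m(y(t))$ is nondecreasing, and
\[
\|y(t)\|\ge2\,m(y_0)\,e^{-4\pi^2t}\qquad\text{for all }t\ge0 .
\]
\end{thm}

\begin{pf}
With $\zeta$ as in Lemma \ref{lem:two}, the function $s-\zeta$ solves the Dirichlet heat equation on $(0,\frac12)$, whose first eigenfunction is $\sin2\pi s\geq0$. Therefore
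\[
m(y(t))\ge\int_0^{1/2}(s-\zeta(t,s))\sin(2\pi s)\,ds=e^{-4\pi^2t}m(y_0).
\]
The same argument applies from any initial time. Next, $Z_0[y](s)\ge\min(z(s),\tilde z(s))\ge s-\max(|y(s)|,|y(1-s)|)$. It follows that
\begin{equation}\label{eq:Zy}
\big\|(s-Z_0[y])_+\big\|_{L^2(0,1/2)}\le\|y\|,
\end{equation}
and the Cauchy-Schwarz inequality gives $m(y)\le\frac12\|y\|$.
\end{pf}

The second mean $M_1$ serves to show that a trajectory which starts near $0$ and moves away is caught by Theorem \ref{thm:global}. This is why no bound on the control will be needed later.

\begin{lem}\label{lem:small}
For every $\delta>0$ there is $\eps>0$ with the following property. If $\|y_0\|\le\eps$, $u\in\Lloc$ and $\|y(t)\|=o(e^{-4\pi^2t})$ as $t\to+\infty$, then $\|y(t)\|\le\delta$ for all $t\ge0$.
\end{lem}

\begin{pf}
Let $\mathcal A=\{y^u(t):u\in\Lloc,\ t\ge0\}$. For $y\in\mathcal A$, Lemmas \ref{lem:basic} and \ref{lem:two} show that $z$ is nondecreasing and that
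\begin{equation}\label{eq:A}
Z_0[y](s)\le Z_1[y](s)\le s .
\end{equation}
In particular $m\ge0$ on $\mathcal A$. We claim that there is $c>0$ such that $m(y)\ge c$ whenever $y\in\mathcal A$ and $\|y\|\ge\delta/2$.

Otherwise there are $y_n\in\mathcal A$ with $\|y_n\|\ge\delta/2$ and $m(y_n)\to0$. Let $(s+d_n(s),s-d_n(s))$ be a maximizing pair for $Z_0[y_n](s)$, so that $|d_n(s)|\le s$. By \eqref{eq:A}, a subsequence satisfies $Z_0[y_n](s)\to s$ almost everywhere. After a diagonal extraction, $Z_0[y_n](s)\to s$ and $d_n(s)\to d(s)$ for all $s$ in a countable dense subset $\Sigma$ of $(0,\frac12)$.

Fix $s\in\Sigma$. By \eqref{eq:A}, any limit point $(p,p')$ of $\big(z_n(s+d_n(s)),\tilde z_n(s-d_n(s))\big)$ satisfies $M_1(p,p')\le s=M_0(p,p')$. So $p=p'=s$ by \eqref{eq:means}, that is,
\begin{equation}\label{eq:lim}
z_n(s+d_n(s))\to s,\qquad \tilde z_n(s-d_n(s))\to s .
\end{equation}
For $s,s'\in\Sigma$ we deduce that
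\[
s+d(s)+s'-d(s')\ge2\sqrt{ss'} .
\]
This is trivial if the left side is at least $1$. Otherwise it follows from \eqref{eq:lim} and from \eqref{eq:A}, applied to the pair $(s+d_n(s),s'-d_n(s'))$. Exchanging $s$ and $s'$ gives $|d(s)-d(s')|\le(\sqrt s-\sqrt{s'})^2$. Summing over finer and finer partitions with points in $\Sigma$, we see that $d$ is constant. Since $|d(s)|\le s$, it is zero. As $z_n$ is nondecreasing, \eqref{eq:lim} now implies that $z_n(x)\to x$ uniformly on $[0,1]$. This contradicts $\|y_n\|\ge\delta/2$ and proves the claim.

Choose $\eps\le\min(1,\delta/2)$ with $\sqrt{3\eps}<ce^{-4\pi^2}$, and suppose that $\|y(t_0)\|>\delta$. Then $\|y^u(t_0)\|\ge\delta/2$, so $m(y^u(t_0+1))\ge ce^{-4\pi^2}$. By Lemma \ref{lem:basic}(b), $y(t_0+1)$ and $y^u(t_0+1)$ differ by at most $\eps$ in $L^\infty$. Since $M_0(p+\eps,p'+\eps)\le M_0(p,p')+\sqrt{3\eps}$ on $[0,1]^2$, we get $m(y(t_0+1))>0$. Theorem \ref{thm:global} then contradicts the assumed decay.
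\end{pf}

\subsection{Obstructions at the higher modes}
Fix $k\ge1$ and put
\[
\kappa=2k\pi,\qquad\lambda=\kappa^2=\mu_{2k},\qquad\sigma=-\frac\lambda2+i\xi\quad(\xi\in\R).
\]
We write $\hat f(\sigma)=\int_0^{+\infty}e^{-\sigma t}f(t)\,dt$, which is the Fourier transform of $e^{\lambda t/2}f(t)1_{t>0}$. The idea of reading a quadratic drift on this line through Plancherel's identity is taken from \cite{NT}, which builds on \cite{CKN} and on later work of Nguyen. Since $j^2\ne2k^2$, we have $|\re\sigma+\mu_j|\ge\pi^2$ for all $j$. So we may define
\[
Y_\xi=(\sigma-A)^{-1}1=\sum_{j\ge1}\frac{b_j}{\sigma+\mu_j}\,e_j .
\]
For complex-valued $Y$, let
\[
a_0(Y)=\int_0^1Y\,(1-\cos\kappa x)\,dx,\qquad q(Y)=\|Y'\|^2-\frac\lambda2\,\|Y-a_0(Y)\|^2 .
\]
The set $\cK$ comes from the following computation.

\begin{lem}\label{lem:sign}
Write $\sqrt\sigma=\alpha+i\beta$. Then
\begin{equation}\label{eq:q}
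q(Y_\xi)=-\frac{\re\langle Y_\xi',e_{2k}\rangle}{\sqrt2\,\kappa}
=\frac{\alpha\sinh\alpha-\beta\sin\beta}{|\sigma\cosh(\sqrt\sigma/2)|^2}.
\end{equation}
This quantity is positive for large $|\xi|$. If $k\in\cK$ it is positive for every $\xi$, and if $k\notin\cK$ it is negative at $\xi=0$.
\end{lem}

\begin{pf}
The function
\[
\phi=Y_\xi-\frac1\sigma=-\frac{\cosh(\sqrt\sigma(x-\frac12))}{\sigma\cosh(\sqrt\sigma/2)}
\]
satisfies $\phi''=\sigma\phi$ and $\phi(0)=\phi(1)=-1/\sigma$. Let $B=\phi'(1)-\phi'(0)=-2\sqrt\sigma\tanh(\sqrt\sigma/2)/\sigma$. Testing the equation against $1$ and $\cos\kappa x$, and using $\sigma+\lambda=-\bar\sigma$, we find
\[
\int_0^1\phi=\frac B\sigma,\qquad\int_0^1\phi\cos\kappa x=-\frac B{\bar\sigma}.
\]
These two numbers have the same modulus. Since $a_0(1)=1$, it follows that
\[
\|Y_\xi-a_0(Y_\xi)\|^2=\|\phi-a_0(\phi)\|^2=\|\phi\|^2-\Big|\int_0^1\phi\Big|^2+\Big|\int_0^1\phi\cos\kappa x\Big|^2=\|\phi\|^2 .
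\]
Thus $q(Y_\xi)=\|\phi'\|^2+\re\sigma\,\|\phi\|^2=\re[\phi'\bar\phi]_0^1=\re(-B/\bar\sigma)$. The two formulas in \eqref{eq:q} now follow from
\[
\langle Y_\xi',e_{2k}\rangle=-\sqrt2\,\kappa\int_0^1\phi\cos\kappa x,\qquad
2\sinh\frac{\alpha+i\beta}2\,\cosh\frac{\alpha-i\beta}2=\sinh\alpha+i\sin\beta .
\]
We have $\beta^2=\alpha^2+2k^2\pi^2$. As a function of $\alpha^2$, the last numerator in \eqref{eq:q} therefore has derivative
\[
\frac12\Big(\frac{\sinh\alpha}\alpha+\cosh\alpha-\frac{\sin\beta}\beta-\cos\beta\Big)\ge0,
\]
and it tends to $+\infty$ with $|\xi|$. Its minimum is attained at $\xi=0$, where $\alpha=0$, and equals $-\sqrt2k\pi\sin(\sqrt2k\pi)$. This is positive if $\lfloor k\sqrt2\rfloor$ is odd and negative otherwise.
\end{pf}

The multiples of $Y_\xi$ are the common zeros of the linear forms
\[
\ell_j^\xi(Y)=\langle Y,e_j\rangle-\frac{b_j}{b_1}\,\frac{\sigma+\mu_1}{\sigma+\mu_j}\,\langle Y,e_1\rangle,\qquad j\ge1 .
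\]

\begin{lem}\label{lem:coer}
If $k\in\cK$, there is an integer $n\geq1$ such that, for all $\xi\in\R$ and all complex-valued $Y\in V$,
\[
q(Y)\ge\frac1n\|Y'\|^2-n\sum_{j\le n}|\ell^\xi_j(Y)|^2 .
\]
\end{lem}

\begin{pf}
Otherwise there are $\xi_n$ and $F_n\in V$ with $\|F_n'\|=1$ and $q(F_n)+n\sum_{j\le n}|\ell_j^{\xi_n}(F_n)|^2<1/n$. Along a subsequence, $F_n\to F$ weakly in $V$ and strongly in $H$, and $\xi_n\to\xi\in[-\infty,+\infty]$. In the limit
\[
\frac\lambda2\|F-a_0(F)\|^2\ge1\ge\|F'\|^2,
\]
so $F\ne0$ and $q(F)\le0$. As $q(F_n)$ is bounded below, $\ell_j^{\xi_n}(F_n)\to0$ for each $j$. If $\xi$ is finite, $F$ is a multiple of $Y_\xi$, which contradicts Lemma \ref{lem:sign}. If $\xi$ is infinite, the coefficients of $F$ are proportional to the $b_j$. Then $F$ is a nonzero constant, which contradicts $F\in V$.
\end{pf}

\begin{thm}\label{thm:high}
Let $k\in\cK$ and $\lambda=4\pi^2k^2$. There are $\eps_k,c_k,C_k>0$ such that, if $\|y_0\|\le\eps_k$, $u\in\Lloc$ and $\|y(t)\|=o(e^{-\lambda t})$ as $t\to+\infty$, then
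\[
\langle y_0,e_{2k}\rangle+C_k\|y_0\|^2\ge c_k\int_0^{+\infty}e^{\lambda t}\|y_x(t)\|^2dt .
\]
\end{thm}

\begin{pf}
Let $\delta\in(0,1)$ be small, to be fixed at the end. By Lemma \ref{lem:small}, we can choose $\eps_k$ so that $\|y(t)\|\le\delta$ for all $t$. The constants below depend only on $k$, and on $j$ when this index appears. Put $P(t)=\|y_x(t)\|^2$ and $I=\int_0^{+\infty}e^{\lambda t}P\,dt$.

\smallskip
\emph{Step 1: a functional whose derivative does not involve $u$.}
Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(v)=\cos(\kappa\min(|v|,4\delta))$. Then $1-8\lambda\delta^2\le\Psi''\le1$, and $\Psi'(v)=\kappa^{-1}\sin\kappa v$ for $|v|\le4\delta$. For $a\in\R$ and $y\in H$ with $\|y\|<2\delta$, let
\[
\Gamma(a,y)=\int_0^1\Big(\frac{\sin\kappa(x+a)}\kappa\,y+\Psi(y-a)\Big)dx,\qquad W(y)=\min_{a\in\R}\Gamma(a,y).
\]
We have
\[
\partial_a\Gamma=\int_0^1y\cos\kappa(x+a)-\int_0^1\Psi'(y-a).
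\]
Hence $\partial_a\Gamma(0,y)=-a_0(y)+O(\delta\|y\|)$, and $\partial_a^2\Gamma=1+O(\delta)$ uniformly in $a$. So there is a unique minimizer $a=a(y)$. It is continuous in $y$ and satisfies $a=a_0(y)+O(\delta\|y\|)$. In particular $|a|\le2\|y\|<4\delta$, and
\begin{equation}\label{eq:W0}
W(y)=\frac{\langle y,e_{2k}\rangle}{\sqrt2\,\kappa}+O(\|y\|^2).
\end{equation}
Since $\nabla_y\Gamma$ is jointly continuous, $W$ is of class $C^1$, with
\[
\nabla W(y)=\kappa^{-1}\sin\kappa(x+a)+\Psi'(y-a).
\]
For $y\in V$ this function vanishes at $x=0$ and $x=1$, by the choice of $\Psi$. Integrations by parts then give, for $y\in H^2\cap V$,
\begin{align*}
\langle\nabla W,y_x+1\rangle&=-\int_0^1y\cos\kappa(x+a)+\int_0^1\Psi'(y-a)=-\partial_a\Gamma=0,\\
\langle\nabla W,y_{xx}\rangle&=-\kappa\int_0^1y\sin\kappa(x+a)-\int_0^1\Psi''(y-a)\,y_x^2 .
\end{align*}
Along the solution we thus have, for almost every $t>0$,
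\begin{equation}\label{eq:W}
\dot W+\lambda W=\lambda\int_0^1\Psi(y-a)-\int_0^1\Psi''(y-a)\,y_x^2\le-q(y)+C\delta P .
\end{equation}
Here we used $\Psi(v)\le v^2/2$, the estimate of $a-a_0(y)$ and Poincar\'e's inequality.

For small $\delta$, the right side of \eqref{eq:W} is at most $-P/2+C\|y\|^2$. Integrating over $(t,t+1)$ and using $|W|\le C\delta$, we obtain
\begin{equation}\label{eq:P}
\sup_{t\ge0}\int_t^{t+1}P\le C\delta .
\end{equation}
Integrating against $e^{\lambda t}$ and using $\|y(t)\|=o(e^{-\lambda t})$, we find first that $I<+\infty$, and then that
\begin{equation}\label{eq:up}
\int_0^{+\infty}e^{\lambda t}q(y(t))\,dt\le W(y_0)+C\delta I .
\end{equation}

\smallskip
\emph{Step 2: the constraints $\ell_j^\xi$ nearly hold.}
Consider the nonlinear Fourier coefficients
\begin{equation}\label{eq:R0}
R_j(y)=-\frac{\sqrt2}{j\pi}\int_0^1\cos(j\pi z)\,dx=\langle y,e_j\rangle+O(\|y\|^2).
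\end{equation}
The gradient of $R_j$ is $e_j(z)=\sqrt2\sin(j\pi z)$, which vanishes at both ends. By \eqref{eq:z}, $\dot R_j=-\int_0^1e_j'(z)z_x^2+b_ju$. Now $z_x^2=y_x^2+2z_x-1$, while $\int_0^1e_j'(z)z_x=0$ and $\int_0^1e_j'(z)=-\mu_jR_j$. Therefore
\begin{equation}\label{eq:R}
\dot R_j+\mu_jR_j=b_ju-\int_0^1e_j'(z)\,y_x^2\,dx .
\end{equation}
We subtract $b_j/b_1$ times the equation for $R_1$, which removes $u$, and then take transforms. This gives
\begin{equation}\label{eq:Rhat}
\hat R_j-\frac{b_j}{b_1}\frac{\sigma+\mu_1}{\sigma+\mu_j}\hat R_1=\frac{r_j+\hat h_j}{\sigma+\mu_j},\qquad|r_j|\le C\|y_0\|,\quad|h_j(t)|\le CP(t),
\end{equation}
where $r_j=R_j(y_0)-b_jR_1(y_0)/b_1$. The transforms converge absolutely, by the decay of $y$ and because $I<+\infty$.

The function $\xi\mapsto(\sigma+\mu_j)^{-1}$ is the Fourier transform of a kernel bounded in modulus by $K(t)=e^{-\pi^2|t|}$. Extend $P$ by zero for $t<0$. The Cauchy-Schwarz inequality and \eqref{eq:P} give
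\[
\big(K*(e^{\lambda t/2}P)\big)^2\le(K*P)\,\big(K*(e^{\lambda t}P)\big)\le C\delta\,K*(e^{\lambda t}P).
\]
So the square of the $L^2(d\xi)$ norm of \eqref{eq:Rhat} is at most $C(\|y_0\|^2+\delta I)$. By \eqref{eq:R0}, replacing $R_1$ and $R_j$ by the usual coefficients produces an error whose squared norm is at most $C\int e^{\lambda t}\|y\|^4dt\le C\delta^2I$. Hence
\begin{equation}\label{eq:ell}
\int_\R|\ell_j^\xi(\hat y(\sigma))|^2d\xi\le C(\|y_0\|^2+\delta I).
\end{equation}

\smallskip
\emph{Step 3: conclusion.}
Since $e^{\lambda t/2}y\in L^2(0,+\infty;V)$, Plancherel's identity, Lemma \ref{lem:coer} and \eqref{eq:ell} for $j\le n$ yield
\[
\int_0^{+\infty}e^{\lambda t}q(y(t))\,dt=\frac1{2\pi}\int_\R q(\hat y(\sigma))\,d\xi\ge\frac In-C(\|y_0\|^2+\delta I).
\]
Together with \eqref{eq:up}, this gives $(\frac1n-C\delta)I\le W(y_0)+C\|y_0\|^2$. We fix $\delta$ so that $C\delta\le\frac1{2n}$ and conclude by \eqref{eq:W0}.
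\end{pf}

\subsection{Construction of fast controls}
We now act on the remaining modes by the power series method (see \cite[Ch.~8]{Cor}). A control $v\in L^2(0,L)$ is called a \emph{pulse} if the solution of $\dot y^{(1)}=Ay^{(1)}+v(t)$, $y^{(1)}(0)=0$, vanishes at time $L$. We extend $v$ and $y^{(1)}$ by zero and set
\[
Q_k(v)=\int_0^{+\infty}e^{\mu_{2k}t}\,v(t)\,\langle y^{(1)}_x(t),e_{2k}\rangle\,dt .
\]
The second-order term in the expansion of $y^{\tau v}$ in $\tau$ solves $\dot y^{(2)}=Ay^{(2)}+vy^{(1)}_x$. Its odd coefficients vanish, because $y^{(1)}$ is symmetric about $x=\frac12$. By Lemma \ref{lem:basic}(a), for fixed $T\ge L$,
\begin{equation}\label{eq:exp}
y^{\tau v}(T)=\tau^2\sum_{k\ge1}e^{-\mu_{2k}T}Q_k(v)\,e_{2k}+O(|\tau|^3)\quad\text{in }H.
\end{equation}

\begin{lem}\label{lem:pulse}
If $k\in\cK$, then $Q_k(v)<0$ for every nonzero pulse. If $k\notin\cK$, then $Q_k$ takes both signs on pulses.
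\end{lem}

\begin{pf}
For a pulse, the transform of $y^{(1)}$ is $\hat v(\sigma)Y_\xi$. Plancherel's identity and \eqref{eq:q} give
\[
Q_k(v)=-\frac{\sqrt2\,\kappa}{2\pi}\int_\R|\hat v(\sigma)|^2\,q(Y_\xi)\,d\xi ,
\]
which proves the first assertion. For the second we use the flat parametrization of \cite{LMR}. If $g$ is of Gevrey order $3/2$ with support in $(0,L)$, the series
\[
v=\sum_{n\ge0}\frac{g^{(n)}}{4^n(2n)!},\qquad y^{(1)}=\sum_{n\ge1}g^{(n-1)}\,\frac{4^{-n}-(x-\frac12)^{2n}}{(2n)!}
\]
converge with all their derivatives. They define a pulse, with $\hat v=\cosh(\sqrt\sigma/2)\,\hat g$.

Take $g(t)=e^{-\lambda t/2}\chi(t/L)\cos(\xi_0t)$, where $\chi\neq0$ is a real function of Gevrey order $3/2$ supported in $(0,1)$. The Fourier transform of $\chi$ is $O(e^{-c|\xi|^{2/3}})$. The weight $h(\xi)=|\cosh(\sqrt\sigma/2)|^2q(Y_\xi)$ is even, continuous and $O(e^{\sqrt{|\xi|}})$. By dominated convergence,
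\[
\int_\R|\hat g|^2h\,d\xi\Big/\int_\R|\hat g|^2d\xi\longrightarrow h(\xi_0)\qquad\text{as }L\to+\infty .
\]
If $k\notin\cK$, Lemma \ref{lem:sign} shows that $h$ takes both signs.
\end{pf}

Let $\cC_j$ be the set of $y_0\in H$ for which there are $T_0<+\infty$ and $u\in L^2(0,T_0)$ such that $\Pi_jy(T_0)=0$. Switching the control off after $T_0$ shows that
\begin{equation}\label{eq:C}
\omega\ge\mu_{j+1}\quad\text{on }\cC_j .
\end{equation}
Closures and interiors are taken in $H$.

\begin{lem}\label{lem:dense}
One has $\cC_1=H$. Moreover, for $j\ge1$:
\begin{itemize}
\item[(i)] if $\omega(y_0)>\mu_j$, then $y_0\in\overline{\cC_j}$;
\item[(ii)] if $\mu_{j+1}\notin\Lambda$, then $\cC_j\subset\overline{\cC_{j+1}}$;
\item[(iii)] $\cC_j\subset\overline{\inte\cC_j}$.
\end{itemize}
\end{lem}

\begin{pf}
(i) Choose $\mu\in(\mu_j,\mu_{j+1})$ and $u\in U$ such that $\|y(t)\|=o(e^{-\mu t})$. Consider the cone $\mathcal Q=\{f:\|f-\Pi_jf\|\le\|\Pi_jf\|\}$. By Lemma \ref{lem:basic}(b), $S_n=S_u(n+1,n)$ tends to $e^A$ in norm. So there is $n_0$ such that, for $n\ge n_0$ and $f\in\mathcal Q$,
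\[
\|\Pi_jS_nf\|\ge e^{-\mu}\|\Pi_jf\|\ge\|S_nf-\Pi_jS_nf\| .
\]
By Lemma \ref{lem:basic}(c), there is a $j$-dimensional subspace $F$ of $H$ which $S_u(n_0,0)$ maps injectively into $\mathcal Q$. For $n\geq n_0$ the map $\Pi_jS_u(n,0):F\to E_j$ is then bijective, and its inverse has norm $O(e^{\mu n})$. The element $f_n\in F$ defined by $\Pi_jS_u(n,0)f_n=-\Pi_jy(n)$ tends to $0$, and $y_0+f_n\in\cC_j$.

\smallskip
(ii) We also allow $j=0$ here. There is a family $v_\tau\in L^2(0,L)$, continuous in $\tau\in\R$, with $v_0=0$ and
\[
\|y^{v_\tau}(L)\|=O(|\tau|),\qquad\langle y^{v_\tau}(L),e_{j+1}\rangle=\tau+o(\tau)\qquad(\tau\to0).
\]
If $j+1$ is odd, we take a constant control proportional to $\tau$. If $j+1=2k$, then $k\notin\cK$, and we take $v_\tau=\sqrt{|\tau|}\,v^\pm$ for $\pm\tau\ge0$. Here $v^\pm$ are pulses with $Q_k(v^\pm)=\pm e^{\mu_{2k}L}$, given by Lemma \ref{lem:pulse}, and we use \eqref{eq:exp}.

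Let $u$ steer $y_0$ into $E_j^\perp$ at time $T_0$, and let $S=S_u(T_0,0)$. By Lemma \ref{lem:basic}(c), there is a linear map $G:E_j\to H$ with $\Pi_jSG=\mathrm{Id}$. For $f\in E_j$ and large $T$, start from
\begin{equation}\label{eq:pert}
y_0+Ge^{-(T+L)A}f .
\end{equation}
Apply $u$, then the zero control for a time $T$, and then $v_\tau$. By Lemma \ref{lem:basic}(b), the final state has the form
\[
f+\mathcal L_\tau f+\rho_\tau+y^{v_\tau}(L),\qquad
\|\mathcal L_\tau\|\le C\big(\|v_\tau\|_{L^2}+e^{-(\mu_{j+1}-\mu_j)T}\big),\quad\|\rho_\tau\|\le Ce^{-\mu_{j+1}T}.
\]
The linear map $\mathcal L_\tau:E_j\to H$ and the vector $\rho_\tau$ are continuous in $\tau$ and do not depend on $f$.

Fix $\mu\in(\mu_j,\mu_{j+1})$ and let $|\tau|\le e^{-\mu T}$. For large $T$, there is a unique $f=f(\tau)$ for which the final state lies in $E_j^\perp$. It is continuous in $\tau$ and is $O(e^{-\mu T})$. With this choice, the coefficient of the final state on $e_{j+1}$ is $\tau+o(e^{-\mu T})$ as $T\to+\infty$, uniformly in $\tau$. It therefore vanishes for some $\tau$. The corresponding state \eqref{eq:pert} lies in $\cC_{j+1}$, at distance $O(e^{(\mu_j-\mu)T})$ from $y_0$. This proves (ii). When $j=0$ the initial state is not modified, so $\cC_1=H$.

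\smallskip
(iii) We first show that a state $\eta=\sum_{n>j}\eta_ne_n$ with a nonzero odd coefficient lies in $\inte\cC_j$. For the initial state $\eta$ and $i\le j$, the derivative of $v\mapsto\langle y(1),e_i\rangle$ at the zero control is $v\mapsto e^{-\mu_i}\int_0^1v\varphi_i\,dt$, where
\[
\varphi_i(t)=e^{\mu_it}\Big(b_i+\sum_{n>j}\eta_ne^{-\mu_nt}\langle e_n',e_i\rangle\Big).
\]
Here $\langle e_n',e_i\rangle$ equals $4ni/(i^2-n^2)$ if $n+i$ is odd, and $0$ otherwise. Let $n_1$ be the least odd index with $\eta_{n_1}\ne0$. As $t\to+\infty$, $\varphi_i$ is asymptotic to a nonzero multiple of $e^{\mu_it}$ if $i$ is odd, and of $e^{(\mu_i-\mu_{n_1})t}$ if $i$ is even. These $j$ exponents are distinct and the $\varphi_i$ are analytic on $(0,+\infty)$. Hence the $\varphi_i$ are linearly independent on $(0,1)$, and $v\mapsto\Pi_jy(1)$ is a submersion at $v=0$. The implicit function theorem gives $\eta\in\inte\cC_j$.

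Now let $y_0\in\cC_j$, with $u$, $T_0$ and $S$ as in (ii). Choose an odd $n>j$ and, by Lemma \ref{lem:basic}(c), some $f$ with $\Pi_nSf=e_n$. For all small $\tau\ne0$, the control $u$ steers $y_0+\tau f$ to a state $\eta$ of the above kind. By continuity, $y_0+\tau f\in\inte\cC_j$.
\end{pf}

\subsection{The values of the best rate}

\begin{thm}\label{thm:main}
For system \eqref{sys} with $b=1$, the following hold.
\begin{itemize}
\item[(a)] From every $y_0\in H$, some compactly supported control gives $\|y(t)\|=O(e^{-4\pi^2t})$. If $y_0\in V$ and $m(y_0)>0$, then $\omega(y_0)=4\pi^2$.
\item[(b)] For every $\lambda\in\Lambda$, one has $\omega=\lambda$ on an open subset of $H$ whose closure contains $0$.
\item[(c)] The set $\{y_0\in H:\omega(y_0)\notin\Lambda\cup\{+\infty\}\}$ is meagre.
\end{itemize}
In particular, a finite number is the value of $\omega$ on a nonempty open subset of $H$ if and only if it belongs to $\Lambda$.
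\end{thm}

\begin{pf}
Assertion (a) follows from $\cC_1=H$ and Theorem \ref{thm:global}.

For (b), let $\lambda=\mu_{2k}$ with $k\in\cK$. Theorem \ref{thm:high} gives $\omega\le\lambda$ on the open set
\[
\mathcal O=\{y_0:\ \|y_0\|<\eps_k,\ \langle y_0,e_{2k}\rangle<-C_k\|y_0\|^2\}.
\]
By \eqref{eq:C}, $\omega=\lambda$ on $\mathcal O\cap\inte\cC_{2k-1}$. For all small $\eps>0$, the state $-\eps e_{2k}$ belongs to $\mathcal O\cap\cC_{2k-1}$. By Lemma \ref{lem:dense}(iii) it lies in the closure of $\mathcal O\cap\inte\cC_{2k-1}$, and so does $0$.

For (c), suppose that $\omega(y_0)$ is finite and not in $\Lambda$. Choose $j\ge2$ with $\mu_j\le\omega(y_0)<\mu_{j+1}$. If $\omega(y_0)>\mu_j$, then $y_0\in\overline{\cC_j}$ by Lemma \ref{lem:dense}(i). If $\omega(y_0)=\mu_j$, then $\mu_j\notin\Lambda$, and parts (i) and (ii) give $y_0\in\overline{\cC_{j-1}}\subset\overline{\cC_j}$. In both cases $y_0\in\overline{\inte\cC_j}$ by part (iii), while $y_0\notin\cC_j$ by \eqref{eq:C}. So $y_0$ lies on the boundary of one of the open sets $\inte\cC_j$, and each of these boundaries is nowhere dense.

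The last statement follows from (b), (c) and Baire's theorem.
\end{pf}

\section{Examples}\label{sec:ex}
We begin with the data of the simulation in \cite{AOY}.

\begin{prop}
Let $b=5$ and $y_0(x)=10x(1-x)$. Every $u\in\Lloc$ gives
\[
\|y(t)\|\ge\frac5{2\pi^2}\,e^{-4\pi^2t}\qquad\text{for all }t\ge0,
\]
and some $u\in U$ gives $\|y(t)\|=O(e^{-4\pi^2t})$.
\end{prop}

\begin{pf}
After division by $b$, the initial state is $f(x)=2x(1-x)$, and $\tilde z(x')=x'(2x'-1)$. This is nonpositive for $x'\le\frac12$, so $Z_0[f]=0$ on $[0,\frac14]$. If $x'>\frac12$ and $x+x'\le1$, then $x\le1-x'<\frac12$. Hence $f(x)\le f(1-x')$, that is, $z(x)+\tilde z(x')\le x+x'$. It follows that $Z_0[f](s)\le s$ for all $s$, and
\[
m(f)\ge\int_0^{1/4}s\sin(2\pi s)\,ds=\frac1{4\pi^2}.
\]
We conclude by Theorems \ref{thm:global} and \ref{thm:main}(a).
\end{pf}

We return to $b=1$. In the next example optimal control brings no gain, however cheap the control is.

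\begin{prop}\label{prop:zero}
Let $y_0=-\eps\sin2\pi x$ with $0<\eps\le1/40$. Then $\|y(t)\|\ge\|e^{tA}y_0\|$ for all $u\in\Lloc$ and $t\ge0$. Consequently, $u=0$ is the only minimizer of $J$, for every $r>0$ and every $T\in(0,+\infty]$.
\end{prop}

\begin{pf}
Initially $z=\tilde z=x-\eps\sin2\pi x$. This function is increasing. It is log-concave on $(0,1]$, because $zz''\le2\pi^2\eps\le(1-2\pi\eps)^2\le(z')^2$. Hence $Z_0[y_0](s)=s-\eps\sin2\pi s$.

Fix $t\geq0$ and $s\in(0,\frac12)$. Put $p=z(t,s)$ and $p'=\tilde z(t,s)$, which are nonnegative by Lemma \ref{lem:basic}(d). Put also $M=\sqrt{pp'}$ and $d=\eps e^{-4\pi^2t}\sin2\pi s\in[0,s/2]$. Lemma \ref{lem:two} gives $M\le s-d$. Moreover
\[
y(t,s)^2+y(t,1-s)^2=(p-s)^2+(p'-s)^2=(p+p'-s)^2+s^2-2M^2 .
\]
If $M\ge s/2$, this is at least $(2M-s)^2+s^2-2M^2=2(s-M)^2\ge2d^2$. If $M<s/2$, it is at least $s^2/2\ge2d^2$. Integration over $(0,\frac12)$ gives the result.
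\end{pf}

The last example shows the effect of the sign of the initial state. It also shows that the meagre set in Theorem \ref{thm:main} is not empty.

\begin{prop}
For all sufficiently small $\eps>0$,
\[
\omega(-\eps e_2)=4\pi^2,\qquad\omega(\eps e_2)=64\pi^2,\qquad\omega(\eps e_4)=16\pi^2 .
\]
\end{prop}

\begin{pf}
The first equality follows from Proposition \ref{prop:zero}.

Let $y_0=\eps e_2$, and suppose that some control gives $\|y(t)\|=o(e^{-\mu_8t})$. Since $4\in\cK$, Theorem \ref{thm:high} yields $\int_0^{+\infty} e^{\mu_8t}\|y_x\|^2dt\le C\eps^2$. Integrating \eqref{eq:R} for $j=2$ against $e^{\mu_2t}$, we get $|R_2(y_0)|\le C\eps^2$. But $R_2(y_0)=\eps+O(\eps^2)$. So $\omega(\eps e_2)\le\mu_8=64\pi^2$ for small $\eps$.

For the reverse inequality we show that $\eps e_2\in\cC_7$. Write $\mathbf Q=(Q_1,Q_2,Q_3)$. This map is additive on pulses that take place in disjoint time intervals, and a delay $t_0$ multiplies $Q_k$ by $e^{\mu_{2k}t_0}$. Since $2,3\notin\cK$, there are successive pulses $v_1,\dots,v_4$ with
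\[
Q_2(v_1)<0<Q_2(v_2),\qquad Q_3(v_3)<0<Q_3(v_4).
\]
If $v_3$ and $v_4$ are delayed enough, their vectors $(Q_2,Q_3)$ point arbitrarily close to the directions $(0,-1)$ and $(0,1)$. The four vectors $(Q_2,Q_3)(v_i)$ then positively span $\R^2$. As $Q_1(v_i)<0$ for each $i$, there are $p_i^*>0$ with $\sum_ip_i^*\mathbf Q(v_i)=(-1,0,0)$. It also follows that the $\mathbf Q(v_i)$ span $\R^3$.

Fix a time $T$ after the last pulse. For $l\in\{1,3,5,7\}$ choose $w_l\in L^2(0,T)$ such that $b_j\int_0^Te^{\mu_jt}w_l\,dt=\delta_{jl}$ for odd $j\le7$. Consider the controls
\[
u=\sum_i\sqrt{\eps p_i}\,v_i+\eps\sum_l\gamma_lw_l ,
\]
with $(p,\gamma)$ near $(p^*,0)$. By Taylor's formula, as in \eqref{eq:exp}, the vector $\eps^{-1}\big(e^{\mu_jT}\langle y(T),e_j\rangle\big)_{j\le7}$ converges uniformly, as $\eps\to0$, to an affine function of $(p,\gamma)$. Its odd components are the $\gamma_l$, and its even components form the vector $(1,0,0)+\sum_ip_i\mathbf Q(v_i)$. This affine function is onto $\R^7$ and vanishes at $(p^*,0)$. We restrict it to a $7$-dimensional affine subspace through that point on which it is invertible. For small $\eps$, Brouwer's theorem then gives a control with $\Pi_7y(T)=0$.

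Finally let $y_0=\eps e_4$. For small $\eps$ the initial function $z=\tilde z$ is log-concave, so in Lemma \ref{lem:two} we have $\zeta(t,s)=s+\eps e^{-\mu_4t}e_4(s)$. Since $e_4$ is orthogonal to $\sin2\pi s$ on $(0,\frac12)$,
\[
m(y(t))=\int_0^{1/2}\big(\zeta(t,s)-Z_0[y(t)](s)\big)\sin(2\pi s)\,ds ,
\]
and the integrand is nonnegative. If this integral is positive at some time, the rate is at most $4\pi^2$ by Theorem \ref{thm:global}. Otherwise $Z_0[y(t)]=\zeta(t,\cdot)$ for all $t$, and \eqref{eq:Zy} gives $\|y(t)\|\ge\frac\eps2e^{-\mu_4t}$. The zero control attains the rate $\mu_4=16\pi^2$.
\end{pf}

\begin{rem}
The obstructions in \cite{Mar,BM20,NT} come from expansions in powers of the control, and their remainders are estimated under a smallness condition on $u$. Here $u$ appears neither in Lemma \ref{lem:two} nor in \eqref{eq:W} and \eqref{eq:Rhat}. The lower bounds therefore cover the optimal controls for all $r>0$, and every feedback law that generates a locally square-integrable input. The claim in the proof of Lemma \ref{lem:small} also shows that a trajectory which starts at $0$ and leaves it can never be brought back to $0$.
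\end{rem}

\section{Conclusion}
For the one-dimensional equation with a nonzero constant source, strong stabilization can be improved to the exponential rate $4\pi^2$ from every initial state. From the test state of \cite{AOY} no control does better. Other states allow faster decay, and outside a meagre set every finite best rate equals $4\pi^2k^2$ with $\lfloor k\sqrt2\rfloor$ odd. We leave open whether a nonzero state can have an infinite best rate, whether the higher rates can be realized by feedback, and what replaces $\Lambda$ for nonconstant sources or in higher dimension.

\end{document}
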